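# A Short Derivation of the Self-Scaling Efficient Region for Least Change Secant Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolkowicz and Zhao determined the secant updates that are efficient (Pareto optimal) for $n+1$ criteria: the distances from 1 of the $n$ eigenvalues of the scaled update, and the distance from 1 of the sizing factor. These updates form a two parameter region in the self-scaling Broyden class.

We give a short, self-contained proof of this theorem under the same assumptions, namely a positive definite current matrix and positive curvature $y^Ts$. The proof rests on one scalar quadratic, whose sign decides whether an update can have its scaled spectrum in a given interval. Byrd's characterization of the Broyden efficient class, previously the first step of the proof, becomes a corollary.

The same quadratic shows that the accompanying claim of proper efficiency needs a correction. For $n\ge2$, an update in the region fails to be properly efficient exactly when it lies on the optimally conditioned boundary curve, its sizing factor is not 1, and the scaled secant vectors are linearly independent.

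**Key words:** quasi-Newton methods, Broyden class, sizing, eigenvalues, multicriteria efficiency, proper efficiency.

**AMS Subject Classification:** Primary 90C53; Secondary 90C29, 15A42.

## 1 Introduction

We consider the choice of update in a quasi-Newton method for minimizing a smooth function on $\mathbb R^n$. After a step $s$, along which the gradient changes by $y$, the current Hessian approximation $B_c$ is replaced by a symmetric matrix $B_+$ with $B_+s=y$. One may first *size* $B_c$, i.e., multiply it by a scalar $t>0$, as proposed by Oren and Luenberger [9]. The change is small when $t$ and all the eigenvalues of $(tB_c)^{-1/2}B_+(tB_c)^{-1/2}$ are near 1.

Byrd [3] treated the eigenvalue deviations as separate criteria, with $t=1$. He found that the efficient updates are the members of the Broyden class on one side of the symmetric rank one (SR1) update. Wolkowicz and Zhao [13] let $t$ vary and added the criterion $|t-1|$. Their main result [13, Theorem 3.1] identifies the efficient set as the *self-scaling efficient region*. It is bounded by the sized SR1 updates and by a curve of optimally conditioned updates; for optimal conditioning see, e.g., [8, 10, 12].

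The proof in [13], the only earlier one known to us, has two stages. The first establishes Byrd's theorem. It uses an eigenvalue perturbation lemma, Zorn's lemma, Fritz John conditions with subgradients of eigenvalues, and Davidon's description of the Broyden class [4]. The second differentiates the two nontrivial eigenvalues in both parameters and compares directional derivatives.

We replace both stages by one observation. Fix an interval containing 1. The values of $1/t$ for which some update has its scaled spectrum in that interval are those at which a certain convex quadratic is nonpositive. Efficiency then means that $1/t$ is a root from which the quadratic does not decrease toward 1. We need only the spectral theorem, the $2\times2$ Cayley–Hamilton theorem and the intermediate value theorem.

The quadratic itself is not new. Its nonpositivity is the variance bound of Bhatia and Davis [1], and is a standard step in proving Kantorovich type inequalities; see, e.g., [6]. That it also suffices for the existence of a symmetric interpolating matrix is the one vector case of a theorem of Bousselmi, Hendrickx and Glineur [2, Theorem 3.3]. The eigenvalue formulas for the Broyden class are classical [11], and so is the use of Frobenius orthogonality in least change problems [5]. Our contribution is to derive the efficient region from these ideas. We prove everything that we use.

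The paper is organized as follows. This section ends with notation. Section 2 states the multicriteria problem and proves two lemmas. Section 3 proves the main theorem. It then corrects the proper efficiency statement [13, Theorem 3.4], and recovers Byrd's theorem and the efficient curve. References to [13] are to the technical report version.

### 1.1 Preliminaries

Throughout, $B_c$ is symmetric positive definite, $H_c=B_c^{-1}$, and $y^Ts>0$. We take $n\ge2$, except in Remark 3.3. Set
$$u=B_c^{1/2}s,\qquad v=H_c^{1/2}y,\qquad S=\operatorname{span}\{u,v\},$$
$$a=v^Tv,\qquad b=u^Tv>0,\qquad c=u^Tu,\qquad \Delta=ac-b^2 .$$
Then $\Delta\ge0$, with equality if and only if $v=(b/c)u$. For a sizing factor $t>0$ we always write
$$r=\frac1t,\qquad \theta=1-\frac{br}{c}=\frac{t-b/c}{t},$$
and similarly $\bar r=1/\bar t$.

The *self-scaling Broyden class* is
$$B_+(t,\phi)=t\Big(B_c-\frac{B_css^TB_c}{c}+(1-\phi)\,c\,ww^T\Big)+\frac{yy^T}{b},\qquad w=\frac yb-\frac{B_cs}{c}.$$
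As in [13], $\phi=0$ gives the sized DFP update and $\phi=1$ the sized BFGS update.

The eigenvalues of a symmetric matrix are ordered $\lambda_1\ge\dots\ge\lambda_n$, and $\|\cdot\|_F$ is the Frobenius norm.

## 2 Multicriteria Updates and Spectral Intervals

We represent a pair $(t,B_+)$ by $(t,X)$, where $X=rH_c^{1/2}B_+H_c^{1/2}$ is the *scaled update*. The problem of [13] is
$$\begin{array}{ll}
\min & F(t,X)=\big(|\lambda_1(X)-1|,\ \dots,\ |\lambda_n(X)-1|,\ |t-1|\big)\\[2pt]
\text{subject to} & Xu=rv,\quad X=X^T,\quad t>0 .
\end{array}\tag{2.1}$$
Vectors are compared componentwise. A feasible pair $(t,X)$ is *efficient* if no feasible $(\bar t,\bar X)$ has $F(\bar t,\bar X)\le F(t,X)$ and $F(\bar t,\bar X)\ne F(t,X)$. Note that the squares of the first $n$ criteria sum to $\|X-I\|_F^2$.

To an interval $J=[l,L]$ we attach the quadratic
$$q_J(\rho)=(\rho v-lu)^T(\rho v-Lu)=a\rho^2-(l+L)\,b\rho+lLc .$$
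Its derivative in $\rho$, with $J$ held fixed, is $q_J'$. Every feasible $(t,X)$ satisfies
$$q_J(r)=u^T(X-lI)(X-LI)u. \tag{2.2}$$

The scaled update corresponding to $B_+(t,\phi)$ is
$$Y(t,\phi)=I-\frac{uu^T}{c}+\frac{r\,vv^T}{b}+(1-\phi)\,c\,zz^T,\qquad z=\frac vb-\frac uc .$$
Since $z^Tu=0$, the pair $(t,Y(t,\phi))$ is feasible. The range of $Y(t,\phi)-I$ lies in $S$. Hence any plane containing $S$ is invariant under $Y(t,\phi)$, which is the identity on the orthogonal complement. Let $\lambda_-\le\lambda_+$ be the two eigenvalues on such a plane, and put
$$K(t,\phi)=[\lambda_-,\lambda_+].$$
If $\Delta=0$, then $z=0$ and the endpoints of this interval are $1$ and $br/c$. Whenever $1\in K(t,\phi)$, we have
$$F(t,Y(t,\phi))=(\lambda_+-1,\ 0,\dots,0,\ 1-\lambda_-,\ |t-1|). \tag{2.3}$$

**Lemma 2.1** *Let $t>0$, $\phi\in\mathbb R$ and $K=K(t,\phi)$. Then $q_K(r)=0$ and*
$$\lambda_-+\lambda_+=\frac{ar}{b}+\frac{ac-\phi\Delta}{b^2}, \tag{2.4}$$
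$$q_K'(r)=\frac{\phi\Delta-ac\theta}{b},\qquad (1-\lambda_-)(1-\lambda_+)=\frac{\Delta(\phi\theta-1)}{b^2}. \tag{2.5}$$

**Proof.** The Cayley–Hamilton theorem on the plane, together with (2.2), gives $q_K(r)=0$. Taking the trace of $Y(t,\phi)$ and using $c\,z^Tz=\Delta/b^2$ gives (2.4). Substituting (2.4) in $q_K'(r)=2ar-b(\lambda_-+\lambda_+)$ gives the first formula in (2.5). Substituting it in $q_K(r)=0$ gives $\lambda_-\lambda_+=r(ac-\phi\Delta)/(bc)$. The second formula follows by expanding the product. $\square$

We call the next result the *Interval Lemma*.

**Lemma 2.2** *Let $t>0$ and let $J=[l,L]$ contain 1.*

1. *If $(t,X)$ is feasible and the spectrum of $X$ lies in $J$, then $q_J(r)\le0$.*
2. *If $q_J(r)\le0$, then $1\in K(t,\phi)\subseteq J$ for some $\phi$.*
3. *Suppose that $J=K(t,\phi)$, and let $Y=Y(t,\phi)$. If $(t,X)$ is feasible, the spectrum of $X$ lies in $J$, and $\|X-I\|_F\le\|Y-I\|_F$, then $X=Y$.*

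**Proof.** 1. The matrix $N=(X-lI)(X-LI)$ in (2.2) is negative semidefinite.

2. If $\Delta=0$, then $q_J(r)=c\,(br/c-l)(br/c-L)$. So $br/c\in J$, and any $\phi$ will do.

Let $\Delta>0$, and shrink $J$ continuously to $[1,1]$. Since $q_{[1,1]}(r)=\|rv-u\|^2\ge0$, we meet an interval $J_0$ with $1\in J_0\subseteq J$ and $q_{J_0}(r)=0$. By (2.4) we can choose $\phi$ so that the endpoints of $K=K(t,\phi)$ and of $J_0$ have the same sum. Since $q_K(r)=0=q_{J_0}(r)$, they also have the same product. Thus $K=J_0$.

3. Here $u^TNu=q_J(r)=0$. Since $N$ is semidefinite, $Nu=0$, i.e.,
$$rXv=(l+L)\,rv-lLu .$$
The same holds for $Y$. So $X-Y$ vanishes on both $u$ and $v$, and therefore $(X-Y)(Y-I)=0$. It follows that $\|X-I\|_F^2=\|Y-I\|_F^2+\|X-Y\|_F^2$, whence $X=Y$. $\square$

## 3 Self-Scaling Efficient Region

We recall the region $\Phi_R$ of [13]. Let
$$\alpha_\pm=\frac ab\pm\Big(\frac{a^2}{b^2}-\frac ac\Big)^{1/2}.$$
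If $\Delta>0$, then $\Phi_R$ consists of the pairs $(t,\phi)$ with $\min(1,\alpha_-)\le t\le\max(1,\alpha_+)$ and
$$\begin{array}{llll}
\phi\ge ac\theta/\Delta & \text{if } t>1,\qquad & \phi\le ac\theta/\Delta & \text{if } t<1,\\[2pt]
\phi\le 1/\theta & \text{if } t>b/c, & \phi\ge1/\theta & \text{if } t<b/c .
\end{array}\tag{3.1}$$
In particular, $\phi$ is free if $t=b/c=1$. If $\Delta=0$, then $\Phi_R$ consists of the pairs with $\min(1,b/c)\le t\le\max(1,b/c)$ and $\phi$ arbitrary.

**Theorem 3.1** (Wolkowicz and Zhao) *A pair $(t,B_+)$ is efficient for (2.1) if and only if $B_+=B_+(t,\phi)$ for some $\phi$ with $(t,\phi)\in\Phi_R$.*

Before the proof, we express the region in terms of the quadratic.

**Lemma 3.2** *Let $t>0$ and $K=K(t,\phi)$. Then $(t,\phi)\in\Phi_R$ if and only if*
$$1\in K\qquad\text{and}\qquad (t-1)\,q_K'(r)\ge0. \tag{3.2}$$

**Proof.** By (2.5), the conditions (3.2) read
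$$\Delta(\phi\theta-1)\le0,\qquad (t-1)(\phi\Delta-ac\theta)\ge0 .$$
For $\Delta=0$ they say that $t$ lies between $1$ and $b/c$. For $\Delta>0$ they are (3.1), and it remains to see that they imply the bounds on $t$. We have
$$ac\theta^2-\Delta=b^2r^2(t-\alpha_-)(t-\alpha_+). \tag{3.3}$$
Taking $t=b/c$ in this identity shows that $b/c\in[\alpha_-,\alpha_+]$. If $(t-1)\theta\le0$, then $t$ lies between $1$ and $b/c$, so the bounds hold. Otherwise $\theta$ has the sign of $t-1$. Then $ac\theta^2\le\phi\theta\Delta\le\Delta$, and $t\in[\alpha_-,\alpha_+]$ by (3.3). $\square$

**Proof of Theorem 3.1.** *Sufficiency.* Let (3.2) hold, let $Y=Y(t,\phi)$, and let $(\bar t,X)$ be feasible with $F(\bar t,X)\le F(t,Y)$. Put $h=\bar r-r$.

By (2.3), the spectrum of $X$ lies in $K$. Lemmas 2.2(1) and 2.1 therefore give
$$0\ge q_K(\bar r)=q_K'(r)\,h+ah^2 .$$
Since $|\bar t-1|\le|t-1|$, either $h=0$ or $h$ has the sign of $t-1$. So $q_K'(r)h\ge0$ by (3.2), which forces $h=0$. Now $X=Y$ by Lemma 2.2(3). Thus $(t,Y)$ is efficient.

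*Necessity.* Let $(t,X)$ be efficient, and let $J=[l,L]$ be the smallest interval containing 1 and the spectrum of $X$. Consider any $\bar t>0$ with
$$|\bar t-1|\le|t-1|\qquad\text{and}\qquad q_J(\bar r)\le0. \tag{3.4}$$
Lemma 2.2(2) provides $\phi$ with $1\in K(\bar t,\phi)\subseteq J$. By (2.3),
$$F(\bar t,Y(\bar t,\phi))\le(L-1,\ 0,\dots,0,\ 1-l,\ |t-1|)\le F(t,X).$$
Efficiency forces equality throughout. In particular, $K(\bar t,\phi)=J$ and $|\bar t-1|=|t-1|$.

By Lemma 2.2(1), we may take $\bar t=t$ in (3.4). This yields $\phi$ with $K(t,\phi)=J$ and $F(t,Y(t,\phi))=F(t,X)$. Hence $q_J(r)=0$, and $X=Y(t,\phi)$ by Lemma 2.2(3).

Finally, suppose that $(t-1)q_J'(r)<0$. Moving $r$ slightly toward 1 then gives a $\bar t$ satisfying (3.4) with $|\bar t-1|<|t-1|$, which we have just excluded. So (3.2) holds. $\square$

**Remark 3.3** The theorem also holds for $n=1$. There $\Delta=0$, the only feasible update is $B_+=y/s=B_+(t,\phi)$, and the criteria are $|b/(ct)-1|$ and $|t-1|$. A point $t$ outside the segment joining $1$ and $b/c$ is dominated by the nearer endpoint. From a point of the segment, any move increases one of the two criteria.

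### 3.1 Proper Efficiency

When one passes from an efficient pair to another feasible pair, call a decrease in a criterion a *gain* and an increase a *loss*. The efficient pair is *properly efficient* [7] if there is a constant $M$ such that each gain is at most $M$ times some accompanying loss.

Theorem 3.4 of [13] asserts that all of $\Phi_R$ is properly efficient. The following example shows that this is not so.

**Example 3.4** Let $n=2$, $B_c=I$, $s=(1,0)^T$ and $y=(1,1)^T$, so that $a=2$ and $b=c=\Delta=1$. The matrices
$$B(t)=\begin{pmatrix}1&1\\1&2t-1\end{pmatrix}$$
satisfy the secant equation. Moreover, $B(2)=B_+(2,1)$ is the inverse-sized BFGS update, and $(2,1)\in\Phi_R$. The eigenvalues of $B(t)/t$ are
$$1\pm\Big(\tfrac12+2\big(\tfrac1t-\tfrac12\big)^2\Big)^{1/2}.$$
Passing from $t=2$ to $t=2-\delta$ gains $\delta$ in the last criterion and loses only $O(\delta^2)$ in the others. So $(2,B(2))$ is not properly efficient.

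Case (iii) of the proof in [13] uses a strict inequality, $g<d$ in the notation there, which becomes an equality on the curve $\phi\Delta=ac\theta$. This curve accounts for all the exceptions.

**Theorem 3.5** *Let $n\ge2$ and $(t,\phi)\in\Phi_R$. The pair $(t,B_+(t,\phi))$ fails to be properly efficient for (2.1) if and only if*
$$\Delta>0,\qquad t\ne1,\qquad \phi\Delta=ac\theta. \tag{3.5}$$

**Proof.** Write $Y=Y(t,\phi)$, $K(t,\phi)=K=[l,L]$ and $K_\epsilon=[l-\epsilon,L+\epsilon]$. Since $q_K(r)=0$,
$$q_{K_\epsilon}(r+h)=q_K'(r)\,h+ah^2-c\epsilon(L-l+\epsilon). \tag{3.6}$$

Suppose that (3.5) holds. Then $q_K'(r)=0$. Also $l<L$, because $u$ is not an eigenvector of $Y$. Take a small $h$ with the sign of $1-r$, and let $\epsilon=ah^2/(c(L-l))$. Then (3.6) is negative. By Lemma 2.2(2) and (2.3), there is a feasible pair with $\bar r=r+h$ whose losses are at most $\epsilon=O(h^2)$. Its gain in the last criterion is $|h|/(r(r+h))$. Letting $h\to0$ shows that $(t,Y)$ is not properly efficient.

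Now suppose that (3.5) fails. Let $(\bar t,X)$ be a feasible pair with some gain, and let $\epsilon$ be its largest loss. Then $\epsilon>0$ by efficiency. We show that every gain is $O(\epsilon)$, with constants independent of $(\bar t,X)$. Gains are bounded, since the criteria are nonnegative, so we may assume that $\epsilon$ is small.

The spectrum of $X$ lies in $K_\epsilon$. With $h=\bar r-r$, Lemma 2.2(1) and (3.6) give the first of the inequalities
$$q_K'(r)\,h+ah^2\le c\epsilon(L-l+\epsilon),\qquad |\bar t-1|\le|t-1|+\epsilon, \tag{3.7}$$
and the definition of $\epsilon$ gives the second. These imply $h=O(\epsilon)$ in each of the three possible cases.

- If $t=1$, this follows from the second inequality.
- If $(t-1)q_K'(r)>0$, the two inequalities bound $h$ from opposite sides. For $t>1$ they give $-\epsilon/(t(t+\epsilon))\le h\le O(\epsilon)$. For $t<1$ they give $-O(\epsilon)\le h\le\epsilon/(t(t-\epsilon))$.
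- Otherwise $q_K'(r)=0$ and $\Delta=0$. Then $\theta=0$ and $l=L=1$, so the first inequality reads $ah^2\le c\epsilon^2$.

Thus any gain in the last criterion is $O(\epsilon)$. By (2.3), criteria $2,\dots,n-1$ admit no gain.

Suppose that the first criterion gains $g>0$. Then $L>1$, and the spectrum of $X$ lies in $[l-\epsilon,L-g]$, which contains 1. Apply Lemma 2.2(1) to this interval and drop the positive term $c\epsilon g$ to obtain
$$g\,(b\bar r-lc)\le\epsilon\,(Lc-b\bar r)-q_K(\bar r). \tag{3.8}$$
The right side is $O(\epsilon)$. As $\epsilon\to0$, the coefficient of $g$ tends to $br-lc=u^T(Y-lI)u\ge0$. If this limit were zero, then $Yu=lu$, so that $\Delta=0$ and $K=[l,1]$, contrary to $L>1$. Hence $g=O(\epsilon)$.

For a gain $g$ in the $n$th criterion we have $l<1$, and the interval $[l+g,L+\epsilon]$ gives
$$g\,(Lc-b\bar r)\le\epsilon\,(b\bar r-lc)-q_K(\bar r). \tag{3.9}$$
Here $Lc-br>0$ for the same reason, and again $g=O(\epsilon)$. $\square$

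### 3.2 Broyden Efficient Class and Efficient Curve

The results of [3, 13] for the two problems without the criterion $|t-1|$ follow at once, including proper efficiency.

**Corollary 3.6** *Let $n\ge2$ and fix $t=1$ in (2.1). The efficient updates are the $B_+(1,\phi)$ with $\phi(c-b)\le c$, and all of them are properly efficient.*

**Proof.** A pair with $t=1$ can be dominated only by pairs with $\bar t=1$. So Theorems 3.1 and 3.5 apply, and (3.1) reduces to $\phi(c-b)\le c$. If $\Delta=0$, the update does not depend on $\phi$. $\square$

**Corollary 3.7** *Let $n\ge2$ and delete the criterion $|t-1|$ from (2.1). The efficient pairs are the $(t,B_+(t,\phi))$ with $\phi\Delta=ac\theta$ and $\alpha_-\le t\le\alpha_+$, and all of them are properly efficient.*

**Proof.** Repeat the proof of Theorem 3.1 with $\bar t$ unrestricted. In the necessity part we still obtain $K(\bar t,\phi)=J$, hence $q_J(\bar r)=0$, whenever $q_J(\bar r)\le0$. So $q_J$ is nowhere negative on $(0,\infty)$, and the second condition in (3.2) becomes $q_K'(r)=0$. This condition also makes the sufficiency argument valid for $h$ of either sign. By (2.5) it says that $\phi\Delta=ac\theta$. The condition $1\in K$ then reads $ac\theta^2\le\Delta$, which is $\alpha_-\le t\le\alpha_+$ by (3.3).

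For proper efficiency, the first inequality in (3.7) gives $h=O(\sqrt\epsilon)$. Since $q_K(\bar r)=ah^2\ge0$, the inequalities (3.8) and (3.9) again bound each gain by $O(\epsilon)$. $\square$

## 4 Conclusion

We have derived the self-scaling efficient region from the sign of one quadratic, and its two boundary curves can be read off from (3.2). On the sized SR1 curve, 1 is an endpoint of the interval $K$. On the optimally conditioned curve, $1/t$ is a double root of $q_K$. When $\Delta>0$ and $t\neq1$, this double root allows a first order improvement in $|t-1|$ at a second order cost in the eigenvalues. These are exactly the efficient updates that are not properly efficient.

## References

[1] R. BHATIA and C. DAVIS. A better bound on the variance. *Amer. Math. Monthly*, 107:353–357, 2000.

[2] N. BOUSSELMI, J.M. HENDRICKX, and F. GLINEUR. Interpolation conditions for linear operators and applications to performance estimation problems. arXiv:2302.08781, 2023.

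[3] R.H. BYRD. A multiobjective characterization of the Broyden class. Presented at ORSA/TIMS, New York, 1990. Cited from [13].

[4] W.C. DAVIDON. Optimally conditioned optimization algorithms without line searches. *Math. Prog.*, 9:1–30, 1975.

[5] J.E. DENNIS Jr. and R.B. SCHNABEL. Least change secant updates for quasi-Newton methods. *SIAM Review*, 21:443–459, 1979.

[6] J.B. DIAZ and F.T. METCALF. Stronger forms of a class of inequalities of G. Pólya–G. Szegő, and L.V. Kantorovich. *Bull. Amer. Math. Soc.*, 69:415–418, 1963.

[7] A.M. GEOFFRION. Proper efficiency and the theory of vector maximization. *J. Math. Anal. Appl.*, 22:618–630, 1968.

[8] Y.F. HU and C. STOREY. A family of optimally conditioned quasi-Newton updates for unconstrained optimization. *J. Optim. Theory Appl.*, 83:421–431, 1994.

[9] S.S. OREN and D.G. LUENBERGER. Self-scaling variable metric (SSVM) algorithms, Part I. *Management Science*, 20:845–862, 1974.

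[10] S.S. OREN and E. SPEDICATO. Optimal conditioning of self-scaling variable metric algorithms. *Math. Prog.*, 10:70–90, 1976.

[11] R.B. SCHNABEL. *Analyzing and improving quasi-Newton methods for unconstrained optimization.* PhD thesis, Cornell University, 1977.

[12] H. WOLKOWICZ. Measures for symmetric rank-one updates. *Math. Oper. Res.*, 19:815–830, 1994.

[13] H. WOLKOWICZ and Q. ZHAO. An all inclusive efficient region of updates for least change secant methods. Technical Report CORR-92-27, University of Waterloo, August 1992, revised October 27, 1993.
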